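\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\jz}{\langle z\rangle}
\title{Sharp asymptotics for the control cost of a convection-diffusion equation in the vanishing viscosity limit, and a Tracy--Widom transition at the critical time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the cost of null controls for $y_t-\eps y_{xx}+My_x=0$ on $(0,L)$, with a Dirichlet control at $x=0$, as $\eps\to0$. Koike and Laheurte recently showed that the uniform controllability time is $2L/M$ if $M>0$ and $(2+2\sqrt2)L/|M|$ if $M<0$. For every constant speed $M\neq0$ and every time $T>0$, we compute an asymptotic equivalent of the cost itself, for data in $L^2$ and in $H^{-1}$. The exponential rate, the power of $\eps$ and the constant are all explicit. For $M>0$, we prove that the $L^2$ cost passes from large to small values in a time window of width $\eps^{2/3}$. In this window it is governed by the largest eigenvalue of the Airy kernel, while the $H^{-1}$ cost is governed by the Tracy--Widom distribution. The description of the window holds for every smooth positive speed $M(x)$.
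\end{abstract}
\noindent{\bf Keywords:} Transport-diffusion equation; Cost of null controls; Vanishing viscosity; Airy kernel.

\section{Introduction}
Fix a time $T>0$, a length $L>0$, a speed $M\neq0$ and a viscosity $\eps>0$. This paper deals with the control system
\begin{equation}\label{td}
\left\{
\begin{aligned}
y_t-\eps y_{xx}+My_x&=0&&\mbox{ in }(0,T)\times(0,L),\\
y(\cdot,0)=v,\quad y(\cdot,L)&=0&&\mbox{ in }(0,T),\\
y(0,\cdot)&=y^0&&\mbox{ in }(0,L).
\end{aligned}
\right.
\end{equation}
Every $y^0\in H^{-1}(0,L)$ has a null control, that is, some $v\in L^2(0,T)$ for which $y(T,\cdot)=0$ (see \cite{FR}). We write $\mathcal N(y^0)$ for the least $L^2$ norm of such a control. Put $\|\psi\|_0=\|\psi\|_{L^2}$ and $\|\psi\|_1=\|\psi_x\|_{L^2}$, and let $\|\cdot\|_{-1}$ be the norm of $H^{-1}$ dual to $\|\cdot\|_1$. The \emph{costs} are
$$C_j(T,L,M,\eps):=\sup_{\|y^0\|_{-j}\leqslant1}\mathcal N(y^0),\qquad j\in\{0,1\}.$$
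Thus $C_0$ is the cost studied in \cite{KL}, and $C_1$ is the one called $C_{TD}$ in \cite{L14}.

Coron and Guerrero \cite{CG} proved that, as $\eps\to0$, the cost decays exponentially when $T|M|/L$ is large. They also proved that it grows exponentially when $T|M|/L<1$ (if $M>0$) or $T|M|/L<2$ (if $M<0$), and asked whether these two values are the thresholds. The times known to be sufficient were lowered by Glass \cite{G}, by Lissy \cite{L12}, who related the question to fast controls for the heat equation, and by Dard\'e and Ervedoza \cite{DE}. Bounds for variable speeds can be found in \cite{GL,LL}.

Our starting point is the main theorem of \cite{L14}. It assumes a conjecture of Ervedoza and Zuazua \cite{EZ} on the heat equation, and concludes that
\begin{equation}\label{old}
C_1(T,L,M,\eps)\leqslant Ce^{-K/\eps}\quad\mbox{ for some }C,K>0,
\end{equation}
provided $T>L/M$ (if $M>0$) or $T>(1+\sqrt2)L/|M|$ (if $M<0$). The lower bounds of \cite{L15} later showed that the assumption fails.

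The true thresholds were found by Koike and Laheurte \cite{KL}. They are $2L/M$ for $M>0$ and $(2+2\sqrt2)L/|M|$ for $M<0$. Above the threshold, \cite{KL} bounds $C_0$ by a decaying exponential. Below it, \cite{KL} shows that $C_0\to\infty$, with an exponential lower bound if $M<0$ and without a rate if $M>0$. At the threshold, \cite{KL} gives $C_0=O(\sqrt\eps)$ for $M<0$, and leaves the boundedness of $C_0$ open for $M>0$.

Our purpose is to replace estimates such as \eqref{old} by unconditional equivalents, valid for all times. A change of scale gives
$$C_j(T,L,M,\eps)=|M|^{-1/2}L^{-j}\,C_j\Big(\frac{|M|T}L,1,\operatorname{sgn}M,\frac\eps{|M|L}\Big),$$
so for constant speeds it suffices to treat $L=1$ and $M=\pm1$.

We need some notation. Let $\nu$ be the measure $d\nu(\lambda)=d\lambda/(\pi\sqrt{\lambda-1})$ on $(1,\infty)$. It satisfies $\int d\nu/\lambda=1$. Define $a>0$ for $T<2$, and $r\in(0,1)$ for $T>2$, as the unique solutions of
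$$T=2\int\frac{d\nu(\lambda)}{\sqrt{\lambda^2+a^2}},\qquad T=\frac1{\sqrt{1-r}}+\frac1{\sqrt{1+r}}.$$
For $T\geqslant2$ set $a=0$. In all cases put $b=\sqrt{1+a^2}$ and $R(\lambda)=\sqrt{\lambda^2+a^2}$.

\begin{Theorem}\label{main}
Let $L=1$ and let $T>0$ be fixed. The following equivalents hold as $\eps\to0$, and $\beta>0$ in each case.
\begin{enumerate}
\item[\rm(I)] If $M=1$ and $T<2$, then
$$C_0\sim\frac{\eps^{1/4}}{(\pi\beta)^{1/4}\sqrt{a(a+b)}}\,e^{\frac\Lambda{4\eps}},\qquad C_1\sim\frac{C_0}{\sqrt{2\beta\eps}},$$
where
$$\Lambda=\int\operatorname{arsinh}\frac a\lambda\,d\nu-\frac{Ta}2>0,\qquad\beta=T-4\int\frac{d\nu}{R(\lambda)(R(\lambda)+a)}.$$
\item[\rm(II)] If $M=1$ and $T>2$, then
$$C_0\sim\frac{1-r}r\sqrt{\frac{2\eps}{\pi\beta(1+r)}}\,e^{\frac\Lambda{4\eps}},\qquad C_1\sim\frac{\sqrt r}{2\eps}\,C_0,$$
where
$$\Lambda=2\sqrt{1+r}-2\sqrt{1-r}-Tr<0,\qquad\beta=\frac2{\sqrt{1-r}}-\frac{2(1-r)}{(1+r)^{3/2}}.$$
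\item[\rm(III)] If $M=-1$, then
$$C_0\sim\frac{2\,\eps^{3/2}}{\sqrt\pi\,b\,\beta^{3/2}}\,e^{\frac\Lambda{4\eps}},\qquad C_1\sim\frac{C_0}{2\eps},$$
where
$$\Lambda=4-\frac{T(1+b)}2+\int\ln\frac{R(\lambda)+b}\lambda\,d\nu,\qquad\beta=T+\frac Tb-\frac2b\int\frac{d\nu}{R(\lambda)+b}.$$
For $T\geqslant2$ these reduce to $\Lambda=2+2\sqrt2-T$ and $\beta=2T-\sqrt2$. The equivalents are uniform for $T$ in compact subsets of $(2,\infty)$.
\end{enumerate}
\end{Theorem}

The only case left is the critical time for positive speed. We describe a whole window around it, and we allow the speed in \eqref{td} to depend on $x$. For $\sigma\in\mathbb R$, let $\mathsf A_\sigma$ be the operator on $L^2(0,\infty)$ with kernel $\Ai(\sigma+t+s)$. Its square is the Airy kernel operator of $(\sigma,\infty)$, translated to $(0,\infty)$. Put
$$\mu(\sigma):=\|\mathsf A_\sigma\|^2,\qquad F_2(\sigma):=\det(I-\mathsf A_\sigma^2).$$
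The function $\mu$ is a decreasing homeomorphism from $\mathbb R$ onto $(0,1)$ (see Section~\ref{s3}), and $F_2$ is the Tracy--Widom distribution function \cite{TW}.

\begin{Theorem}\label{window}
Let $M\in C^\infty([0,L])$ be positive, and set
$$T_*=2\int_0^L\frac{dx}{M(x)},\qquad\ell=\Big(12\,\eps^2\int_0^L\frac{dx}{M(x)^5}\Big)^{1/3}.$$
Then, as $\eps\to0$, locally uniformly in $\sigma\in\mathbb R$,
$$C_0(T_*+\sigma\ell,L,M,\eps)^2\to\frac1{M(0)}\,\frac{\mu(\sigma)}{1-\mu(\sigma)},\qquad
C_1(T_*+\sigma\ell,L,M,\eps)^2\sim\frac1{2M(0)\,\eps\ell}\,\frac{F_2'(\sigma)}{F_2(\sigma)}.$$
\end{Theorem}

So for constant $M>0$ and $T=2L/M$, the cost $C_0$ has a finite positive limit, while $C_1$ grows like $\eps^{-5/6}$. At the critical time for $M<0$, the exact orders of $C_0$ and $C_1$ are $\eps^{3/2}$ and $\eps^{1/2}$. We also obtain the corrections to the thresholds of \cite{KL}.

\begin{Corollary}\label{budget}
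Let $K>0$ and $T_\eps(K)=\inf\{T>0:\ C_0(T,1,M,\eps)\leqslant K\}$. If $M=1$, then
$$T_\eps(K)=2+\mu^{-1}\Big(\frac{K^2}{1+K^2}\Big)(12\eps^2)^{1/3}+o(\eps^{2/3}).$$
If $M=-1$, then
$$T_\eps(K)=2+2\sqrt2-6\eps\ln\frac1\eps-2\eps\ln\frac{\pi(4+3\sqrt2)^3K^2}4+o(\eps).$$
\end{Corollary}

The proof of Theorem~\ref{main} uses the moment method of \cite{FR} with a complex multiplier, as in \cite{G}. The difficulty is to lose no more than a factor $1+o(1)$. We borrow two tools from the theory of orthogonal polynomials: a phase of ``$g$-function'' type (see \cite{DKMVZ}), and the dual extremal problems of Szeg\H o and Garabedian (see \cite{W}). The multiplier is then built with H\"ormander's $\bar\partial$ estimate. For the heat equation, conformal mappings were used in \cite{DE}. As reported in \cite{KL}, Hardy spaces were used in \cite{L26}, where the exponent of \cite{DE} is shown to be optimal.

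The proof of Theorem~\ref{window} starts from an idea of \cite{KL}: the boundary fluxes span a model space whose Blaschke product behaves like a time delay. What we add is an exact formula for the cost in terms of a Hankel operator, and the analysis of the cubic correction to the delay.

\section{Proof of Theorem~\ref{main}}
In this section $L=1$ and $M=\pm1$. From now on $h=4\eps$ is small, $\jz=1+|z|$, and $c,C$ are positive constants independent of $h$. We allow complex data and controls, which does not change the costs. The pairing $\langle\cdot,\cdot\rangle$ is bilinear.

\subsection{The moment problem}
Let $\omega=\omega(z)=\sqrt{1+z}$, with $\Re\omega\geqslant0$. The functions
$$\phi(z,x)=2e^{-2Mx/h}\,\frac{\sinh(2x\omega/h)}\omega,\qquad D(z)=\frac{2\sinh(2\omega/h)}\omega$$
are entire in $z$. We have $\eps\phi_{xx}+M\phi_x=z\phi/h$, $\phi(z,0)=0$ and $\eps\phi_x(z,0)=1$. The zeros of $D$ are simple and equal to $z_k=-1-(k\pi h/2)^2$, $k\geqslant1$. The functions $\phi_k=\phi(z_k,\cdot)$ span a dense subspace of $H^1_0(0,1)$. Set
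\begin{equation}\label{lap}
\hat v(z)=\int_0^Te^{-zt/h}v(t)\,dt,\qquad\mbox{so that}\qquad\|\hat v\|_{L^2(i\mathbb R)}^2=2\pi h\|v\|_{L^2(0,T)}^2.
\end{equation}
A solution of \eqref{td} satisfies $\frac d{dt}\langle y,\phi_k\rangle=\frac{z_k}h\langle y,\phi_k\rangle+v$. Hence $v$ is a null control if and only if
\begin{equation}\label{mom}
\hat v(z_k)=-\langle y^0,\phi_k\rangle\quad\mbox{ for all }k\geqslant1.
\end{equation}

\subsection{The phase}
Let $E=\{iy:\ |y|\geqslant a\}$ and $\Omega=\mathbb C\setminus E$. Let $\Omega_0$ be the component of $\Omega$ which contains the left half-plane; it is all of $\Omega$ if $a>0$. On $\Omega$, let $R(z)=\sqrt{z^2+a^2}$ be the root with positive real part. It satisfies $\Re R(z)\geqslant|\Re z|$.

Subscripts $\pm$ denote boundary values on $E$ from the side $\pm\Re z>0$. Thus $R_\pm(iy)=\pm i\xi$, where $\xi=\operatorname{sgn}(y)\sqrt{y^2-a^2}$. For real $\lambda$ it follows that
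\begin{equation}\label{modE}
\big|\sqrt{\lambda^2+a^2}+R_\pm(z)\big|=|\lambda+z|\qquad(z\in E).
\end{equation}
Define
$$V(\rho)=2-\frac T2\rho+\int\ln\frac{R(\lambda)+\rho}\lambda\,d\nu\quad(\rho\notin(-\infty,-1]),$$
$$W(z)=\frac T2z+V(R(z)),\qquad U(z)=\Re\big(2\omega(z)-W(z)\big).$$
The function $W$ is holomorphic in $\Omega$. We shall use the elementary identities
\begin{equation}\label{nu}
\int\frac{d\nu}{\lambda+z}=\frac1{\omega(z)},\qquad\int\ln\Big(1+\frac z\lambda\Big)d\nu=2\omega(z)-2.
\end{equation}
When $T\geqslant2$, they give $W(z)=Tz+2\sqrt{1-z}$ in $\Omega_0$.

\begin{Lemma}\label{phase}
\begin{enumerate}
\item[\rm(a)] $\Re W$ extends to a Lipschitz function on $\mathbb C$. One has $U=0$ on $E$ and $U<0$ on $i\mathbb R\setminus E$. Moreover
\begin{equation}\label{growth}
W(z)=Tz+2\omega(-z)+O(1)\ \mbox{ if }\Re z<0,\qquad W(z)=2\omega(z)+O(1)\ \mbox{ if }\Re z>0.
\end{equation}
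\item[\rm(b)] $W'_--W'_+$ is continuous and positive on $E\setminus\{\pm ia\}$, and $\Delta(-\Re W)$ is the measure on $E$ with this density.
\item[\rm(c)] $\Im(\omega W')>0$ in $\Omega_0\cap\{\Im z>0\}$, and $W'\geqslant T/2$ on $(-\infty,0)$.
\item[\rm(d)] If $0\leqslant\Re\rho\leqslant|\Im\rho|$, then $\Re(V(-\rho)-V(\rho))\geqslant c\min(1,|\rho|^2)\Re\rho$.
\end{enumerate}
\end{Lemma}

\textbf{Proof of Lemma~\ref{phase}.}
Let $\theta=T/2-\int d\nu/R(\lambda)$. Then $\theta\geqslant0$, and $\theta=0$ if $a>0$. Differentiation gives
\begin{equation}\label{Wp}
W'(z)=\theta\Big(1-\frac z{R(z)}\Big)+\int\Big(1-\frac z{R(\lambda)+R(z)}\Big)\frac{d\nu}{R(\lambda)}.
\end{equation}
This is bounded in $\Omega$, and at least $T/2$ for $z<0$.

(a) By \eqref{nu},
$$U(z)=\frac T2\Re(R(z)-z)+\int\ln\Big|\frac{\lambda+z}{R(\lambda)+R(z)}\Big|\,d\nu.$$
So $U_\pm=0$ by \eqref{modE}. Hence $\Re W$ is continuous across $E$, and therefore Lipschitz. If $z=iy$ with $|y|<a$, then $R(z)>0$ and $|\lambda+z|^2=R(\lambda)^2-R(z)^2$. Thus
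$$U(z)=\int\Big(\frac{R(z)}{R(\lambda)}-\operatorname{artanh}\frac{R(z)}{R(\lambda)}\Big)d\nu<0.$$
For $\pm\Re z>0$ we have $R(z)=\pm z+O(1)$, so $(R(\lambda)+R(z))/(\lambda\pm z)=1+O(1/(\lambda+|z|))$. With \eqref{nu} this gives \eqref{growth}.

(b) For $z=iy\in E$, \eqref{nu} and \eqref{Wp} give
\begin{equation}\label{WE}
W'_\pm-\frac1\omega=\theta(1\mp1)+\int\Big(1-\frac{\lambda R(\lambda)\pm y\xi}{\lambda^2+y^2}\Big)\frac{d\nu}{R(\lambda)}.
\end{equation}
Since $y\xi>0$ for $|y|>a$, we get $W'_--W'_+>0$. This difference is the jump of the normal derivative of $-\Re W$, a Lipschitz function which is harmonic off $E$.

(c) Since $R(\lambda)^2+\xi^2=\lambda^2+y^2$, the right-hand side of \eqref{WE} is nonnegative by the Cauchy--Schwarz inequality. Hence $\Im(\omega W'_\pm)\geqslant0$ on the upper half of $E$. On the real axis, the boundary value of $\Im(\omega W')$ is zero for $z\geqslant-1$ and positive for $z<-1$.

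Now $\Im(\omega W')=O(\jz^{1/2})$. Apply the minimum principle to $\Im(\omega W')+\tau\Re(-iz)^{3/4}$ in $\Omega_0\cap\{\Im z>0\}$, and let $\tau\to0^+$. This gives $\Im(\omega W')\geqslant0$, and the strong minimum principle makes the inequality strict.

(d) One computes
$$\frac d{d\rho}\big(V(-\rho)-V(\rho)\big)=2\theta+2\int\frac1{1-R(\lambda)^2/\rho^2}\,\frac{d\nu}{R(\lambda)}.$$
By conjugation we may take $\rho=ise^{-i\alpha}$ with $s>0$ and $0\leqslant\alpha\leqslant\pi/4$. The first fraction under the integral has argument in $[-2\alpha,0]$ and modulus at least $s^2/(s^2+R(\lambda)^2)$. Also $\Re(ie^{-i\alpha'})\geqslant\sin\alpha$ for $\alpha\leqslant\alpha'\leqslant3\alpha$. Hence
$$\partial_s\Re\big(V(-\rho)-V(\rho)\big)\geqslant c\min(1,s^2)\sin\alpha,$$
and we integrate in $s$.
\cqfd

By (a) and (b), $(W_--W_+)(iy)$ is purely imaginary, and its derivative in $y$ does not vanish for $|y|>a$. The Riemann--Lebesgue lemma then gives, for fixed $g_1,g_2\in L^2(E)$,
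\begin{equation}\label{RL}
\lim_{h\to0}\int_E\big|g_1+g_2e^{(W_--W_+)/h}\big|^2|dz|=\int_E\big(|g_1|^2+|g_2|^2\big)|dz|.
\end{equation}
Since $\Re\omega\geqslant1$ on $i\mathbb R$, we also have
\begin{equation}\label{DE}
|D|=|\omega|^{-1}e^{\Re W/h}\big(1+O(e^{-4/h})\big)\quad\mbox{ on }E.
\end{equation}

\subsection{A saddle point computation}
Let $z_0$ be $0$, $-r$, $-1$ in cases (I), (II), (III) respectively, and let $\omega_0=\sqrt{1+z_0}$. Taking $\omega$ as a variable, put $w(\omega)=W(\omega^2-1)$. With $\Lambda$ and $\beta$ as in Theorem~\ref{main}, direct computation gives $w''(\omega_0)=\beta$ and
$$
\begin{array}{lll}
\mbox{(I)}&w'(\omega_0)=T,\qquad&\Lambda=w(\omega_0)-2=-U(0),\\
\mbox{(II)}&w'(\omega_0)=2,&\Lambda=w(\omega_0)-2\omega_0,\\
\mbox{(III)}&w'(\omega_0)=0,&\Lambda=w(\omega_0)+2.
\end{array}
$$
In case (I), $\Lambda>0$ by Lemma~\ref{phase}(a). In case (II), $\Lambda=\int_0^r((1-s)^{-1/2}+(1+s)^{-1/2}-T)\,ds<0$.

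The set $\mathcal P_\kappa=\{z:\ \Re\omega(z)<\kappa\}$ is the interior of a parabola around $(-\infty,-1]$. We call $\kappa$ \emph{admissible} if $\kappa>\omega_0$ and $\overline{\mathcal P_\kappa}\subset\Omega_0$. Every $\kappa>\omega_0$ close enough to $\omega_0$ is admissible. For admissible $\kappa$ we claim that
\begin{equation}\label{descent}
\Re w(d+i\eta)\leqslant w(d)-c\eta^2\qquad(0\leqslant d\leqslant\kappa,\ \eta\in\mathbb R).
\end{equation}
Indeed, $-\partial_\eta\Re w=\Im w'=2\Im(\omega W')$ is positive for $\eta>0$, by Lemma~\ref{phase}(c). As $w'$ is holomorphic and real on the real axis, this forces $w''(d)>0$ for $d>0$. Also $w''(0)=2W'(-1)>0$. In particular $\beta>0$. Thus $\Im w'(d+i\eta)/\eta$ is continuous and positive, which proves \eqref{descent} for bounded $\eta$. For large $\eta$ it follows from \eqref{growth}.

For $A$ bounded and holomorphic in $\mathcal P_\kappa$, define
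$$\psi[A]=\sum_{k\geqslant1}\frac{e^{W(z_k)/h}A(z_k)}{D'(z_k)}\,\phi_k,\qquad\psi_*=\psi[1].$$
By \eqref{growth} the terms have Gaussian decay in $k$, so the series converges in $H^1_0(0,1)$.

\begin{Lemma}\label{profile}
Let $\kappa$ be admissible. As $h\to0$, uniformly for $A$ holomorphic with $|A|\leqslant1$ in $\mathcal P_\kappa$,
\begin{align*}
&{\rm(I)}&\psi[A](1-\tfrac T2+\sqrt hX)&=\sqrt{\tfrac{2h}{\pi\beta}}\,e^{\Lambda/h}\big(A(z_0)\,e^{-2X^2/\beta}+o(1)\big),\\
&{\rm(II)}&\psi[A](hX)&=\sqrt{\tfrac{2h}{\pi\beta}}\,e^{\Lambda/h}\big(A(z_0)\,2\omega_0e^{-2X}\sinh(2\omega_0X)+o(1)\big),\\
&{\rm(III)}&\psi[A](1-hX)&=\sqrt{\tfrac{8h^3}{\pi\beta^3}}\,e^{\Lambda/h}\big(A(z_0)\,Xe^{-2X}+o(1)\big).
\end{align*}
Here $o(1)$ refers to the $H^1$ norm in $X$, on the interval which corresponds to $0<x<1$.
\end{Lemma}

\textbf{Proof of Lemma~\ref{profile}.}
Let $0<d<\kappa$. Apply the residue theorem to $\phi\,e^{W/h}A/D$ in $\mathcal P_d$, cutting this region along $|\Im\omega|=(n+\frac12)\pi h/2$ and letting $n\to\infty$. With $\omega=d+i\eta$, we get
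\begin{equation}\label{contour}
\psi[A](x)=\frac{e^{-2Mx/h}}\pi\int_{\mathbb R}\frac{e^{-2(1-x)\omega/h}-e^{-2(1+x)\omega/h}}{1-e^{-4\omega/h}}\,e^{w(\omega)/h}A(\omega^2-1)\,\omega\,d\eta.
\end{equation}
Each of the two terms in the numerator gives an integral which is independent of $d$. Below, \eqref{descent} provides Gaussian domination. Uniformity in $A$ comes from Cauchy's estimate $|A(z)-A(z_0)|\leqslant C|z-z_0|$.

(I) Since $w'(1)=T<2$, some $d>1$ satisfies $w(d)-2d<\Lambda$. With this $d$, the second term of \eqref{contour} and its $x$-derivative are $O(e^{(\Lambda-c)/h})$. In the first term take $d=1$, $\eta=\sqrt hs$ and $x=1-T/2+\sqrt hX$. It becomes
$$\frac{\sqrt h}\pi e^{\Lambda/h}\int_{\mathbb R}e^{2iXs}m_h(s)\,ds,\qquad m_h(s)=\frac{\omega A(\omega^2-1)}{1-e^{-4\omega/h}}\,e^{(w(\omega)-w(1)-iT\eta)/h}.$$
By dominated convergence, $(1+|s|)(m_h(s)-A(z_0)e^{-\beta s^2/2})\to0$ in $L^2(\mathbb R)$. Plancherel's theorem gives the claim.

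(II) Take $d=\omega_0<1$, $\eta=\sqrt hs$ and $x=hX$. Then \eqref{contour} reads
$$\frac{\sqrt h}\pi\int_{\mathbb R}2e^{-2X}\sinh(2\omega X)\,\frac{\omega A(\omega^2-1)}{1-e^{-4\omega/h}}\,e^{(w(\omega)-2\omega)/h}\,ds.$$
The function $e^{-2X}\sinh(2\omega X)$ depends continuously on $\eta$ in $H^1(0,\infty)$, with norm $O(1+|\eta|)$. Moreover $(w(\omega)-2\omega-\Lambda)/h\to-\beta s^2/2$. Dominated convergence gives the claim.

(III) Take $d=\sqrt h$, so that $\omega=\sqrt h\zeta$ with $\zeta=1+is$. Then
$$\psi[A](1-hX)=he^{\Lambda/h}e^{-2X}Q_h(\sqrt hX),$$
where, for $0\leqslant Y\leqslant h^{-1/2}$,
$$Q_h(Y)=\frac1\pi\int_{\mathbb R}\frac{e^{-2Y\zeta}-e^{-(4/\sqrt h-2Y)\zeta}}{1-e^{-4\zeta/\sqrt h}}\,e^{(w(\omega)-w(0))/h}A(\omega^2-1)\,\zeta\,ds.$$
The factor $e^{(w(\omega)-w(0))/h}$ is $O(e^{-cs^2})$ and tends to $e^{\beta\zeta^2/2}$. Therefore $Q_h'-A(z_0)Q'\to0$ uniformly on $[0,h^{-1/2}]$, where
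$$Q(Y)=\frac1\pi\int_{\mathbb R}e^{-2Y\zeta+\beta\zeta^2/2}\zeta\,ds=\sqrt{\frac8{\pi\beta^3}}\,Ye^{-2Y^2/\beta}.$$
Also $Q_h(0)=0$, because $\psi[A]\in H^1_0$. So $Q_h'(\sqrt hX)-A(z_0)Q'(0)$ is bounded and tends to $0$ pointwise. Its primitive $h^{-1/2}Q_h(\sqrt hX)-A(z_0)Q'(0)X$ is $O(X)$ and tends to $0$ pointwise. The weight $e^{-2X}$ turns this into convergence in $H^1$.
\cqfd

Lemma~\ref{profile} implies, for $j=0,1$ and uniformly in $A$,
\begin{equation}\label{rankone}
\big\|\psi[A]-A(z_0)\psi_*\big\|_j=o(1)\,\|\psi_*\|_j\,\sup_{\mathcal P_\kappa}|A|.
\end{equation}
Integrating the three profiles gives the following equivalents:
\begin{equation}\label{norms}
\renewcommand{\arraystretch}{2}
\begin{array}{c|ccc}
&\mbox{(I)}&\mbox{(II)}&\mbox{(III)}\\\hline
e^{-2\Lambda/h}\|\psi_*\|_0^2&\dfrac{h^{3/2}}{\sqrt{\pi\beta}}&\dfrac{h^2(1-r)^2}{\pi\beta r}&\dfrac{h^4}{4\pi\beta^3}\\
\|\psi_*\|_1^2/\|\psi_*\|_0^2&\dfrac2{\beta h}&\dfrac{4r}{h^2}&\dfrac4{h^2}
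\end{array}
\end{equation}
Put $R_0=R(z_0)$ and $S_0=b+R_0$. In the three cases, $R_0S_0$ equals $a(a+b)$, $r(1+r)$ and $2b^2$. The main step is the following statement about individual data.

\begin{Proposition}\label{indiv}
Let $j\in\{0,1\}$. Uniformly for $\|y^0\|_{-j}\leqslant1$,
$$\sqrt{2hR_0S_0}\;\mathcal N(y^0)=|\langle y^0,\psi_*\rangle|+o(\|\psi_*\|_j).$$
\end{Proposition}

We prove the two inequalities in the next two subsections. Both use the function
$$p(z,\rho)=\frac{(\rho+a)(R_0+a)+zz_0}{2\sqrt{R_0(R_0+a)}\,\sqrt\rho\,\sqrt{\rho+a}}\quad(\rho\notin(-\infty,0]),\qquad p(z)=p(z,R(z)),$$
with principal square roots. Since $z_0^2=R_0^2-a^2$, we have $p(z_0)=1$.

If $a=0$, then $p=1$ in the left half-plane and $p=0$ in the right one. If $a>0$, then $p$ is bounded at infinity and is $O(|z\mp ia|^{-1/4})$ near $\pm ia$. It has no zero in $\Omega$, because $|z|^2=|R^2-a^2|<|R+a|^2$ there. It has a positive limit as $z\to\infty$ in $\overline{\mathcal P_\kappa}$. So in both cases $|p|$ is bounded above and below on $\overline{\mathcal P_\kappa}$, for admissible $\kappa$.

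On $E$, we have $|R_\pm+a|=|y|$. Together with $(R_0+a)^2+z_0^2=2R_0(R_0+a)$, this gives $|p_+|^2+|p_-|^2=y/\xi$. Since $|z-z_0|^2=\xi^2+R_0^2$,
\begin{equation}\label{szego}
\int_E\frac{|p_+|^2+|p_-|^2}{|z-z_0|^2}|dz|=\int_{\mathbb R}\frac{d\xi}{\xi^2+R_0^2}=\frac\pi{R_0}.
\end{equation}
Finally, \eqref{modE} gives
\begin{equation}\label{modE2}
|b+R_\pm|=|\omega|^2,\qquad|R_0+R_\pm|=|z-z_0|\qquad\mbox{on }E.
\end{equation}

\subsection{The lower bound}
Consider the function
$$A(z)=\frac{2R_0\,p(z)}{R(z)+R_0}\sqrt{\frac{S_0}{b+R(z)}}.$$
It is holomorphic in $\Omega$ and bounded in $\mathcal P_\kappa$. It satisfies $A(z_0)=1$, and $\omega A=O(1/|z|)$ at infinity.

Let $v$ be any null control for $y^0$. Fix $h$ and $\tau>0$, and apply the residue theorem to
$$\hat v\,e^{-\tau R}Ae^{W/h}/D\qquad\mbox{ in }\ \Omega\cap\{|\omega|<(n+\tfrac12)\pi h/2\}.$$
The singularities at $\pm ia$ are integrable. On the outer circle we have $|D|\geqslant c\,e^{2\Re\omega/h}/|\omega|$. We also have
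$$|\hat v(z)|\leqslant\sqrt T\,\|v\|_{L^2}\,e^{T\max(-\Re z,0)/h},\qquad|\Re\omega(-z)-\Re\omega(z)|\leqslant C|\Re z|\,\jz^{-1/2}.$$
By \eqref{growth}, the integrand on the circle is therefore $O(|z|^{-1}e^{-\tau|\Re z|/2})$ as $n\to\infty$. So the contribution of the circle tends to $0$.

Next let $\tau\to0$, by dominated convergence in the series of residues and in the integral over $E$. Using \eqref{mom}, we obtain
$$|\langle y^0,\psi[A]\rangle|=\frac1{2\pi}\Big|\int_E\hat v\,\frac{A_+e^{W_+/h}-A_-e^{W_-/h}}D\,dz\Big|.$$
By \eqref{RL}, \eqref{DE}, \eqref{szego} and \eqref{modE2}, the squared $L^2(E)$ norm of the last fraction tends to
$$\int_E|\omega|^2\big(|A_+|^2+|A_-|^2\big)|dz|=4\pi R_0S_0.$$
The Cauchy--Schwarz inequality and \eqref{lap} now give
$$|\langle y^0,\psi[A]\rangle|\leqslant(1+o(1))\sqrt{2hR_0S_0}\,\|v\|_{L^2}.$$
With \eqref{rankone}, this is the inequality $\geqslant$ in Proposition~\ref{indiv}.

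\subsection{The upper bound}
Fix $\delta\in(0,1)$; constants may now depend on $\delta$. Put
$$f(z,\rho)=p(z,\rho)\sqrt{b+\rho}\,\Big(\frac\rho{\rho+\delta}\Big)^9,\qquad f(z)=f(z,R(z)).$$
The last factor makes $f$ vanish to high order at $\pm ia$, which spares us a local analysis at these points. Note that $|f|\geqslant c$ on $\overline{\mathcal P_\kappa}$ for admissible $\kappa$.

\begin{Lemma}\label{mult}
For small $h$ there is an entire function $N$ such that
\begin{enumerate}
\item[\rm(i)] $|N|\leqslant C\jz^{1/2}e^{-\Re W/h}$ on $\mathbb C$;
\item[\rm(ii)] $Ne^{W/h}=f+O(h)$ on $\overline{\mathcal P_\kappa}$, for each admissible $\kappa$;
\item[\rm(iii)] $N=f_+e^{-W_+/h}+f_-e^{-W_-/h}+O(he^{-\Re W/h})$ on $E$.
\end{enumerate}
\end{Lemma}

\textbf{Proof of Lemma~\ref{mult}.}
Let $\chi$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,1]$. On $\Omega$, with $R=R(z)$, set
$$\widetilde N(z)=e^{-Tz/(2h)}\Big[f(z,R)\,e^{-V(R)/h}+\chi\Big(\frac{\Re R}{|R|}\Big)f(z,-R)\,e^{-V(-R)/h}\Big].$$
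Where $\chi\neq0$ we have $|\arg(-R)|\leqslant2\pi/3$, so the second term is well defined and Lemma~\ref{phase}(d) applies. Both amplitudes satisfy $|f(z,\pm R)|\leqslant C\min(|R|^8,|R|^{1/2})$ where they occur.

Near a point of $E\setminus\{\pm ia\}$ we have $\chi=1$, so the bracket is even in $R$. Hence $\widetilde N$ extends holomorphically across $E\setminus\{\pm ia\}$. It also extends continuously to $\pm ia$. Thus $\bar\partial\widetilde N$ comes only from the cutoff, whose gradient is $O(|z|/|R|^2)$ and is supported where $\Re R\geqslant|R|/4$. By Lemma~\ref{phase}(d), $|\bar\partial\widetilde N|e^{\Re W/h}$ is at most $C|R|^6e^{-c|R|^3/h}$ if $|R|\leqslant1$, and at most $Ce^{-c|R|/h}$ if $|R|\geqslant1$. Therefore
\begin{equation}\label{dbar}
|\bar\partial\widetilde N|\leqslant Ch^2\jz^{-4}e^{-\Re W/h}.
\end{equation}

We use H\"ormander's theorem \cite[Theorem 4.4.2]{H}: if $\varphi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial u=g$ has a solution with
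$$\int_{\mathbb C}|u|^2e^{-\varphi}(1+|z|^2)^{-2}\leqslant\int_{\mathbb C}|g|^2e^{-\varphi}.$$
Take $g=\bar\partial\widetilde N$ and
$$\varphi(z)=-\frac2h\Re W(z)-4\int_{a+1}^{a+2}\ln|z-iy|\,dy.$$
By Lemma~\ref{phase}(b), $\varphi$ is subharmonic for small $h$. Moreover $e^{-\varphi}$ is comparable to $\jz^4e^{2\Re W/h}$, uniformly in $h$. So \eqref{dbar} gives $\int|u|^2e^{2\Re W/h}\leqslant Ch^4$.

On the disc $\mathcal D$ of centre $z$ and radius $h$, the Cauchy--Pompeiu formula gives
$$|u(z)|\leqslant C\big(h^{-1}\|u\|_{L^2(\mathcal D)}+h\|\bar\partial u\|_{L^\infty(\mathcal D)}\big).$$
Since $\Re W$ is Lipschitz, we deduce that $|u|\leqslant Che^{-\Re W/h}$ on $\mathbb C$.

The function $N=\widetilde N-u$ is entire and satisfies (iii). Lemma~\ref{phase}(d) gives (i). It also gives (ii), because $\Re R\geqslant c\jz$ on $\overline{\mathcal P_\kappa}$.
\cqfd

Let $G=DN$. By (i) and \eqref{growth}, $G$ is bounded on $i\mathbb R$, and for fixed $h$ we have $|G(z)|=O(e^{T\max(-\Re z,0)/h})$ on $\mathbb C$. By the Paley--Wiener theorem, $G(z)/(z-z_k)$ is the transform \eqref{lap} of a function of $L^2(0,T)$, whose norm is bounded in $k$. By (ii), $G'(z_k)\neq0$, and $1/G'(z_k)$ has Gaussian decay in $k$. So we can define the $H^1_0$-valued function
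$$\mathbf F(z)=\sum_{k\geqslant1}\frac{G(z)}{G'(z_k)(z-z_k)}\,\phi_k,$$
and $-\langle y^0,\mathbf F\rangle=\hat v$ for some $v\in L^2(0,T)$. By \eqref{mom}, $v$ is a null control. It remains to estimate $\mathbf F$ on $i\mathbb R$, where $|G|\leqslant Ce^{U/h}$.

Let $J=\{iy:\ |y|\geqslant a/2\}$ in case (I), and $J=i\mathbb R$ in the other cases. Choose an admissible $\kappa$ with $\overline{\mathcal P_\kappa}\cap J=\emptyset$. For $z\in J$,
$$\mathbf F(z)=\frac{G(z)}{z-z_0}\,\psi[A_z],\qquad A_z(\zeta)=\frac{z-z_0}{(z-\zeta)N(\zeta)e^{W(\zeta)/h}}.$$
By (ii), the $A_z$ are holomorphic and bounded in $\mathcal P_\kappa$, uniformly in $z\in J$ and $h$. Also $A_z(z_0)=1/f(z_0)+O(h)$. Hence \eqref{rankone} gives, uniformly on $J$,
\begin{equation}\label{onJ}
|\hat v(z)|\leqslant\frac{|G(z)|}{|z-z_0|}\Big(\frac{|\langle y^0,\psi_*\rangle|}{f(z_0)}+o(\|\psi_*\|_j)\Big).
\end{equation}
On $J\setminus E$, $G$ tends to $0$ boundedly, since $U<0$. On $E$ we use (iii), \eqref{RL} and \eqref{DE}, and then \eqref{szego} and \eqref{modE2}. This gives
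\begin{equation}\label{Gnorm}
\lim_{h\to0}\int_J\frac{|G|^2}{|z-z_0|^2}|dz|=\int_E\frac{|f_+|^2+|f_-|^2}{|\omega|^2|z-z_0|^2}|dz|\leqslant\frac\pi{R_0}.
\end{equation}

In case (I) we must also treat $z\in i\mathbb R\setminus J$. For each such $z$, there is $d\in\{\kappa,(1+\kappa)/2\}$ such that $z$ is at distance at least $c$ from $\partial\mathcal P_d$. By the residue theorem,
$$\mathbf F(z)=\mathbf 1_{\mathcal P_d}(z)\,\phi(z,\cdot)+\frac{G(z)}{2\pi i}\int_{\partial\mathcal P_d}\frac{\phi(\zeta,\cdot)}{G(\zeta)(z-\zeta)}\,d\zeta.$$
When $\Re\omega(\zeta)\geqslant1$ we have $\|\phi(\zeta,\cdot)\|_j\leqslant Ch^{-1}e^{2(\Re\omega(\zeta)-1)/h}$. With (ii) and \eqref{descent}, this gives
$$\|\mathbf F(z)\|_j\leqslant Ch^{-1}\big(e^{2(d-1)/h}+e^{(U(z)+w(d)-2)/h}\big).$$
Now $w(1)-2=\Lambda>0$, and $\sup_{i\mathbb R\setminus J}U<0$. If $\kappa$ is chosen close enough to $1$, the right-hand side is thus $O(e^{(\Lambda-c)/h})$. By \eqref{norms} it is $o(\|\psi_*\|_j)$.

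Combining this with \eqref{lap}, \eqref{onJ} and \eqref{Gnorm}, we get in all cases
$$\sqrt{2hR_0}\,\|v\|_{L^2}\leqslant\frac{|\langle y^0,\psi_*\rangle|}{f(z_0)}+o(\|\psi_*\|_j),\qquad f(z_0)=\sqrt{S_0}\,\Big(\frac{R_0}{R_0+\delta}\Big)^9.$$
As $\delta$ is arbitrary, Proposition~\ref{indiv} is proved.

\subsection{Conclusion}
Taking the supremum over $y^0$ in Proposition~\ref{indiv} gives
$$C_j^2\sim\frac{\|\psi_*\|_j^2}{2hR_0S_0}.$$
The formulas of Theorem~\ref{main} follow from \eqref{norms} and $h=4\eps$.

Finally, let $T$ range over a compact subset of $(2,\infty)$ in case (III). Then $a$, $z_0$, $A$ and $f$ do not depend on $T$, and $V$ and $W$ are affine in $T$. So the constants in Lemmas~\ref{phase} and~\ref{mult} and in \eqref{descent} are uniform, and so are the limits in Lemma~\ref{profile}. Moreover $A_+=f_+=0$, so \eqref{RL} is not needed. The equivalents are therefore uniform in $T$.
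\cqfd

\section{Proof of Theorem~\ref{window} and Corollary~\ref{budget}}\label{s3}
We first recall why $\mu$ has the stated properties. The Fourier transform of $\Ai$ has modulus one, so $\mathcal Af=\int\Ai(\cdot+s)f(s)\,ds$ defines a unitary operator on $L^2(\mathbb R)$. If $f\in L^2(0,\infty)$, then $\mathcal Af$ is entire and $\|\mathsf A_\sigma f\|^2=\int_\sigma^\infty|\mathcal Af|^2$. The operator $\mathsf A_\sigma$ is compact, so its norm is attained. Hence $0<\mu<1$, $\mu$ is strictly decreasing, and $\mu(-\infty)=1$. In Hilbert--Schmidt norm, $\mathsf A_\sigma$ is continuous in $\sigma$ and tends to $0$ at $+\infty$. So $\mu$ is continuous and $\mu(+\infty)=0$.

Now let $M$ be smooth and positive on $[0,L]$. Put $M_0=M(0)$, $h=4\eps$ and $\gamma=h/\ell$. Thus $\gamma$ is of order $h^{1/3}$.

\subsection{The eigenfunctions}
Let $\phi(z,\cdot)$ solve
$$\eps\phi_{xx}+(M\phi)_x=z\phi/h,\qquad\phi(z,0)=0,\qquad\eps\phi_x(z,0)=1.$$
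Writing $\phi=u\exp(-\frac2h\int_0^xM)$ turns the equation into
\begin{equation}\label{SL}
u_{xx}=\frac{4q^2}{h^2}\,u,\qquad q^2=M^2+z-\frac h2M'.
\end{equation}
By Sturm--Liouville theory, $\phi$ is entire of order at most $1/2$ in $z$. The zeros $z_k$ of $\phi(\cdot,L)$ are real and simple, and $z_k\leqslant-c$ for small $h$. By Hadamard's theorem,
$$B(z):=\frac{\phi(-z,L)}{\phi(z,L)}=\prod_k\frac{z_k+z}{z_k-z}$$
is the Blaschke product of the right half-plane with zeros $-z_k$.

Let $\Sigma=\{|z|\leqslant\frac12\min M^2\}\cup\{|\arg z|\leqslant2\pi/3\}$ and $\omega(z,x)=\sqrt{M(x)^2+z}$. For $z\in\Sigma$, both $\Re\omega$ and $|\omega|$ are comparable to $\jz^{1/2}$, and $q=\omega-hM'/(4\omega)+O(h^2)$.

We use the classical Liouville--Green approximation. The function $q^{-1/2}\exp(\frac2h\int_0^xq)\,m$ solves \eqref{SL} if
$$m(0)=1,\qquad m'(x)=-q(x)\int_0^xe^{-\frac4h\int_s^xq}\,\big(q^{-1/2}(q^{-1/2})_{xx}\,m\big)(s)\,ds.$$
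The right-hand side is $O(h\sup|m|)$. So there is a solution with $m=1+O(h)$ and $m'=O(h)$. Starting from $x=L$ gives in the same way a solution with the opposite exponential. Matching the initial conditions, we find $\phi=\phi^+-\phi^-$, where, uniformly on $\Sigma\times[0,L]$,
\begin{equation}\label{WKB}
\phi^\pm=\alpha^\pm\exp\Big(\frac2h\int_0^x(\pm\omega-M)\Big)(1+O(h)),\qquad\phi^\pm_x=\Big(\frac2h(\pm\omega-M)+O(1)\Big)\phi^\pm.
\end{equation}
Here $\alpha^\pm(z,x)=(\omega(z,0)\omega(z,x))^{-1/2}\exp(\mp\int_0^xM'/(2\omega))$. Thus $|\alpha^\pm|$ is comparable to $\jz^{-1/2}$, and $\alpha^\pm(0,0)=1/M_0$. If $z$ and $-z$ both lie in $\Sigma$, it follows that
\begin{equation}\label{Bas}
B(z)e^{T_*z/h}=\frac{\alpha^+(-z,L)}{\alpha^+(z,L)}\,e^{\Phi(z)/h}(1+O(h)),\qquad\Phi(z)=\int_0^LM\,\Phi_1(z/M^2)\,dx,
\end{equation}
where
$$\Phi_1(z)=2z+2\sqrt{1-z}-2\sqrt{1+z}=-\frac{z^3}4+O(z^5).$$

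Let $\mathcal C$ be the boundary of $\{\Re\zeta<-1,\ |\arg(-\zeta)|<\pi/3\}$, oriented upwards. It consists of a segment and two rays, and on it $\Re\zeta\leqslant-\max(1,|\zeta|/2)$. For small $h$, the contours $\pm\gamma\mathcal C$ lie in $\Sigma$, and $\gamma\mathcal C$ surrounds all the $z_k$. For $\zeta\in\mathcal C$ put
$$\mathcal B_h(\zeta)=B(\gamma\zeta)e^{T_*\gamma\zeta/h}.$$
The definition of $\ell$ means that $\gamma^3\int_0^LM^{-5}=4h/3$. So \eqref{WKB} and \eqref{Bas} give, for fixed $\zeta\in\mathcal C$ and $X>0$,
\begin{equation}\label{lim}
\mathcal B_h(\zeta)\to e^{-\zeta^3/3},\qquad\phi(\gamma\zeta,M_0\ell X)\to\frac{e^{\zeta X}}{M_0},\qquad h\,\phi^-_x\Big(\gamma\zeta,\frac{hX}{M_0}\Big)\to-4e^{-4X}.
\end{equation}

\begin{Lemma}\label{dom}
For each $n>0$ there are $C,c>0$ such that, for small $h$, $\zeta\in\mathcal C$ and $x\in[0,L]$,
$$|\mathcal B_h(\zeta)|\leqslant Ce^{-n|\zeta|},\qquad|\mathcal B_h(\zeta)\phi^+(\gamma\zeta,x)|\leqslant Ce^{-n|\zeta|-cx/\ell},\qquad|\phi^-(\gamma\zeta,x)|\leqslant Ce^{-cx/h}.$$
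\end{Lemma}

\textbf{Proof of Lemma~\ref{dom}.}
The third bound is immediate from \eqref{WKB}. On the rays $z=se^{\pm2i\pi/3}$, \eqref{nu} gives
$$\frac d{ds}\Re\Phi_1(z)=-2s^2\Re\int\frac{d\nu}{\lambda(\lambda^2-z^2)}<0.$$
With the behaviour of $\Phi_1$ at $0$ and at infinity, this yields $\Re\Phi_1\leqslant-c\min(s^3,s)$. On the segment of $\mathcal C$ we have $\Phi(\gamma\zeta)/h=O(1)$. Hence $|\mathcal B_h(\zeta)|\leqslant C\exp(-c\min(|\zeta|^3,|\zeta|/\ell))$, which implies the first bound.

For the second bound, let $z=\gamma\zeta$ and fix a small $s_0>0$. If $|z|\leqslant s_0$, then
$$\Re(\omega-M)=\frac{\Re z}{2M}+O(|z|^2)\leqslant-c\gamma,$$
so $|\phi^+|\leqslant Ce^{-cx/\ell}$. If $|z|\geqslant s_0$, then $z$ lies on one of the rays. There the function $\Phi_2(z)=2z+2\sqrt{1-z}-2$ satisfies
$$\Re\Phi_2(z)\leqslant-s+\frac{2s}{|1+\sqrt{1-z}|}<0,$$
and $\Re\Phi_2\sim-s$ at infinity. Therefore
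$$\Re\Big(\Phi(z)+2\int_0^x(\omega-M)\Big)=\int_0^xM\Re\Phi_2(z/M^2)+\int_x^LM\Re\Phi_1(z/M^2)\leqslant-c|z|.$$
This suffices, because $|z|/h\geqslant|\zeta|/(2\ell)+s_0/(2h)$.
\cqfd

\subsection{An exact formula for the cost}
Consider the finite sums
$$\psi(t,x)=\sum c_ke^{z_kt/h}\phi(z_k,x),\qquad g(t)=\eps\psi_x(t,0)=\sum c_ke^{z_kt/h}.$$
By the duality between controllability and observability, $C_j$ is the supremum of $\|\psi(T,\cdot)\|_j/\|g\|_{L^2(0,T)}$ over these sums.

Let $\mathcal E$ be the closure of the set of such $g$ in $L^2(0,\infty)$, and write $\hat g(z)=\int_0^\infty e^{-zt/h}g(t)\,dt$. Let $H^2_\pm$ be the Hardy spaces of the half-planes $\pm\Re z>0$. The transform maps $\mathcal E^\perp$ onto $BH^2_+$, and hence $\mathcal E$ onto $H^2_+\cap BH^2_-$. The map $\hat g(z)\mapsto B(z)\hat g(-z)$ is a unitary involution of $L^2(i\mathbb R)$ which exchanges $H^2_+$ and $BH^2_-$. So it induces a unitary involution $g\mapsto\tilde g$ of $\mathcal E$. For a finite sum $g$,
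$$\sum\frac{hc_k}{z-z_k}=\hat g(z)=B(z)\int_0^\infty e^{zs/h}\tilde g(s)\,ds\qquad(\Re z<0).$$
Multiply this by $e^{zt/h}$ or by $e^{zt/h}\phi(z,x)$, and integrate over $\gamma\mathcal C$. The residue theorem gives
$$g(T+\cdot)=\mathsf H\tilde g,\qquad\psi(T,\cdot)=\mathsf K\tilde g,$$
where $\mathsf Hf(t)=\int_0^\infty\mathcal H(T+t+s)f(s)\,ds$, $\mathsf Kf(x)=\int_0^\infty\mathcal K(T+s,x)f(s)\,ds$, and
\begin{equation}\label{ker}
\begin{aligned}
\ell\,\mathcal H(T_*+\ell\tau)&=\frac1{2\pi i}\int_{\mathcal C}\mathcal B_h(\zeta)\,e^{\tau\zeta}\,d\zeta,\\
\ell\,\mathcal K(T_*+\ell\tau,x)&=\frac1{2\pi i}\int_{\mathcal C}\mathcal B_h(\zeta)\,\phi(\gamma\zeta,x)\,e^{\tau\zeta}\,d\zeta.
\end{aligned}
\end{equation}
For $T=T_*+\sigma\ell$, Lemma~\ref{dom} justifies the exchange of integrals. In particular $\|g\|^2_{L^2(0,T)}=\|\tilde g\|^2-\|\mathsf H\tilde g\|^2$.

If $f\in\mathcal E^\perp$, then $B(z)\hat f(-z)=(\hat f/B)(-z)$ is holomorphic and bounded in $\Re z\leqslant-\gamma$. Closing the contour shows that $\mathsf Hf=0$ and $\mathsf Kf=0$. Consequently, whenever $\|\mathsf H\|<1$,
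\begin{equation}\label{exact}
C_j=\sup_{0\neq f\in L^2(0,\infty)}\frac{\|\mathsf Kf\|_j}{(\|f\|^2-\|\mathsf Hf\|^2)^{1/2}}=\big\|\partial_x^j\mathsf K\,(I-\mathsf H^*\mathsf H)^{-1/2}\big\|.
\end{equation}

\subsection{Passing to the limit}
Let $T=T_*+\sigma\ell$ with $\sigma$ in a compact set. Recall that
$$\Ai(\tau)=\frac1{2\pi i}\int_{\mathcal C}e^{-\zeta^3/3+\tau\zeta}\,d\zeta,$$
and note that $|e^{(\sigma+s)\zeta}|\leqslant e^{|\sigma||\zeta|-s}$ on $\mathcal C$ for $s\geqslant0$. We rescale the time variables unitarily by the factor $\ell$, and we extend functions of $x$ by zero beyond $L$. The limits below follow from \eqref{lim}, \eqref{ker}, Lemma~\ref{dom} and dominated convergence. They hold in Hilbert--Schmidt norm, uniformly in $\sigma$.

First, $\mathsf H\to\mathsf A_\sigma$. So \eqref{exact} applies for small $h$, and $(I-\mathsf H^*\mathsf H)^{-1/2}\to(I-\mathsf A_\sigma^2)^{-1/2}$.

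Next, after the unitary rescaling $x=M_0\ell X$, the kernel of $\mathsf K$ is $\sqrt{M_0}\,\ell\,\mathcal K(T+\ell s,M_0\ell X)$. It tends to $M_0^{-1/2}\Ai(\sigma+s+X)$. Therefore
$$C_0^2\to\frac1{M_0}\big\|\mathsf A_\sigma(I-\mathsf A_\sigma^2)^{-1/2}\big\|^2=\frac1{M_0}\,\frac{\mu(\sigma)}{1-\mu(\sigma)}.$$

Finally, split $\partial_x\mathsf K$ according to $\phi_x=\phi_x^+-\phi_x^-$. By \eqref{WKB}, at $z=\gamma\zeta$ we have $|\phi^+_x|\leqslant C|\zeta||\phi^+|/\ell$ and $|\phi^-_x|\leqslant C|\zeta||\phi^-|/h$. So the first part has norm $O(1/\ell)=o((h\ell)^{-1/2})$. In the second part, rescale unitarily by $x=hX/M_0$ and multiply by $\sqrt{M_0h\ell}$. Its kernel then tends to $4e^{-4X}\Ai_\sigma(s)$, where $\Ai_\sigma=\Ai(\sigma+\cdot)$. This kernel has rank one, and $\int_0^\infty16e^{-8X}dX=2$. Hence
$$M_0h\ell\,C_1^2\to2\,\big\langle\Ai_\sigma,(I-\mathsf A_\sigma^2)^{-1}\Ai_\sigma\big\rangle.$$
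The kernel of $\mathsf A_\sigma^2$ is $\int_\sigma^\infty\Ai(t+\tau)\Ai(s+\tau)\,d\tau$, so $\partial_\sigma\mathsf A_\sigma^2=-\Ai_\sigma\otimes\Ai_\sigma$. The last scalar product therefore equals $\partial_\sigma\ln\det(I-\mathsf A_\sigma^2)=F_2'(\sigma)/F_2(\sigma)$. Since $h=4\eps$, Theorem~\ref{window} is proved.
\cqfd

\textbf{Proof of Corollary~\ref{budget}.}
The cost is nonincreasing in $T$, since a null control can be extended by zero. For $M=1$, the claim then follows from Theorem~\ref{window} and the strict monotonicity of $\mu$. For $M=-1$, take
$$T=2+2\sqrt2-6\eps\ln(1/\eps)-4\eps s$$
with $s\in\mathbb R$ fixed. The uniform statement in Theorem~\ref{main}(III) gives $C_0\to2\pi^{-1/2}(4+3\sqrt2)^{-3/2}e^s$. We conclude by taking $s$ on either side of the value for which this limit equals $K$.
\cqfd

\section{Further remarks}
\begin{enumerate}
\item Proposition~\ref{indiv} identifies the most expensive data. In cases (I)--(III), unit vectors $y^0$ of $L^2$ satisfy $\mathcal N(y^0)\sim C_0$ if and only if they approach $\psi_*/\|\psi_*\|_0$, up to a factor of modulus one. Lemma~\ref{profile} gives the shape of $\psi_*$. For $M>0$ and $T<2L/M$, it is a Gaussian of width of order $\sqrt\eps$, centred at the interior point $L-MT/2$. For $M>0$ and $T>2L/M$, it is a boundary layer at $x=0$. For $M<0$, it is a boundary layer at $x=L$.
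\item The two theorems are proved independently, and they fit together. Inserting $T=2+\sigma\ell$ formally in case (II) gives $C_0^2\approx e^{-\frac43\sigma^{3/2}}/(16\pi\sigma^{3/2})$, which is the behaviour of the trace of $\mathsf A_\sigma^2$ as $\sigma\to+\infty$. This is only a consistency check: we have not proved estimates which are uniform between the two regimes.
\item For a smooth positive speed $M(x)$, Theorem~\ref{window} and monotonicity in $T$ show that $C_0\to\infty$ if $T<T_*$ and $C_0\to0$ if $T>T_*$. We have not computed equivalents for variable speeds outside the critical window.
\end{enumerate}

\end{document}
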